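# Multicalibration at the Scale of Each Cell: Optimal Deterministic Predictors for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of binned $k$-class multicalibration. For a finite set of groups $\mathcal S$, a deterministic predictor can be learned from $O(\varepsilon^{-2}\ln(|\mathcal S|/\delta))$ samples, even if the tolerance on each group shrinks with the square root of its mass. The bound is tight and depends neither on the number of classes nor on the number of bins. The corresponding bounds of Haghtalab, Jordan and Zhao grow as $k\varepsilon^{-3}$ for a constant tolerance and as $k\varepsilon^{-4}$ for the square-root tolerance. Both improvements follow from a stronger guarantee: the Euclidean bias on each intersection of a group with a level set scales with the square root of the mass of that intersection. Guarantees of this type were known for randomized predictors. Our proof uses game dynamics with one round for each point of the domain, together with a dimension-free lemma on coarsening Poisson observations.

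## 1 Introduction

A predictor is multicalibrated if it is nearly unbiased on every *cell*, meaning the members of a group $S$ whose predictions fall in a bin $v$ [HKRR18]. Haghtalab, Jordan and Zhao [HJZ23] derived multicalibration algorithms from the dynamics of a two-player game. With $k$ classes and $\lambda$ intervals per class, their Theorem 4.3 learns a deterministic predictor with bias $\varepsilon$ from
$$\tilde O\big(\varepsilon^{-3}(\sqrt{\ln k}\,\ln(k|\mathcal S|/\delta)+k\ln\lambda)\big)$$
samples. Their Theorem 5.7 lowers the bias to $\varepsilon\sqrt{\Pr(x\in S)}$ at a cost of order $\varepsilon^{-4}$. For binary labels, Noarov and Roth [NR26] have since reached the rate $\varepsilon^{-2}$ with deterministic predictors, up to logarithmic factors.

A natural benchmark asks for more. If a cell of mass $m$ were fixed in advance, predicting its empirical label distribution would leave a bias of order $\sqrt{m/n}$ in Euclidean norm, for any $k$. Actual cells overlap, there are up to $|\mathcal S|\lambda^k$ of them, and they depend on the predictor being learned. We show that the benchmark can nonetheless nearly be met. From $n$ samples we learn a deterministic $h$ such that, with probability $1-\delta$, every cell of mass $m=\Pr(x\in S,\,h(x)\in v)$ satisfies
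$$
\big\|\mathbb E\big[(h(x)-e_y)\,1[x\in S,\,h(x)\in v]\big]\big\|_2\le C\sqrt{\frac mn\Big(\ln\frac{e|\mathcal S|}{\delta}+\ln\frac{\Pr(x\in S)}{m}\Big)}. \tag{1}
$$
Here $e_y$ is the one-hot label and $C$ is a universal constant.

Our dynamics play one round per *point of the domain*. In the round for $x$, the learner fixes $h(x)$ permanently, so there are no iterates to average or round afterwards. The difficulty is that one point may carry a large and unknown share of the distribution. The learner must then limit the growth of an exponential potential after seeing only a few labels at $x$. We show that this is always possible.

Our contributions are as follows; Table 1 lists the rates.

**1) Optimal guarantees.** Theorem 4.1 proves (1). It gives the sample bound $O(\varepsilon^{-2}\ln(|\mathcal S|/\delta))$ for both deterministic guarantees of [HJZ23]. This also improves on their bound for randomized predictors.

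**2) A general tool.** Theorem 3.4 applies to any finite family of bounded, prediction-dependent, matrix-valued tests. It returns a deterministic predictor whose bias against each test is controlled by the second moment of that test *under the returned predictor*. No logarithmic or dimension factor is lost.

**3) Extensions and lower bounds.** Section 5 covers VC classes, conditional multicalibration and accuracy, and proves matching lower bounds.

These results concern sample complexity. Our learner solves a minimax problem in each round and outputs a table indexed by group-membership patterns. We do not claim that it is computationally efficient.

| Problem | Previous results | This paper | Reference |
|---|---|---|---|
| MC (Det) | $\tilde O(\varepsilon^{-3}(\ell+k\ln\lambda))$ [HJZ23]; $\tilde O(\varepsilon^{-2}(\ell+\ln\lambda))$ for $k=2$ [NR26] | $\Theta(\varepsilon^{-2}\ell)$ | Cor. 4.2 |
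| MC (Randomized) | $O(\varepsilon^{-2}(\ell+k\ln\lambda))$ [HJZ23] | $\Theta(\varepsilon^{-2}\ell)$ | Cor. 4.2 |
| Square-root MC (Det) | $\tilde O(\varepsilon^{-4}(\ell+k\ln\lambda))$ [HJZ23]; see Section 1.1 for $k=2$ | $\Theta(\varepsilon^{-2}\ell)$ | Cor. 4.2 |
| Cell-wise MC (Det) | Randomized analogues [NRRX23, Oko26a] | $O(\varepsilon^{-2}(\ell+\ln\frac1\varepsilon))$ | Cor. 4.2 |
| MC, VC class (Det) | First row with $\ell=d\ln\frac1\varepsilon$ | $\Theta(\varepsilon^{-2}d)$ | Thm. 5.1 |
| Square-root or cell-wise MC, VC class (Det) | Third row with $\ell=d\ln\frac1\varepsilon$ (square-root only) | $\Theta(\varepsilon^{-2}d\ln\frac1\varepsilon)$ | Thm. 5.1 |

*Table 1: Sample complexity of multicalibration (MC) at constant confidence. Here $\ell=\ln(2|\mathcal S|)$, $d$ is the VC dimension, and (Det) marks deterministic predictors. The lower bounds (Theorem 5.4) are for worst-case group families. They hold with universal constants for every $k\ge2$ and $\lambda$, once $\varepsilon$ is small enough.*

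### 1.1 Related Work

The closest work on deterministic predictors is [NR26]. For scalar outcomes and a finite test family $\mathcal A$, it obtains error $\varepsilon$ from $\tilde O(\varepsilon^{-2}\ln|\mathcal A|)$ samples. It also treats panprediction [BHHLZ25], a group-conditional guarantee, and its multicalibration algorithm runs in polynomial time. Its method is to confine a randomized predictor to confidence intervals and then round it. We borrow the idea of reserving a sample to provide a hint at each point, but use neither intervals nor rounding. Okoroafor [Oko26b] gives oracle-efficient deterministic algorithms for scalar outcomes.

Bias bounds that scale with the frequency of a prediction-dependent event are known in the online setting [NRRX23]. The closest precursor of Theorem 3.4 is the second-order multicalibration guarantee of [Oko26a], whose batch form outputs a randomized scalar predictor. Removing randomness is not always free: it has a polynomial cost for calibrated multiaccuracy [LNR26]. The $\tilde\Theta(\varepsilon^{-3})$ rate of [CLNR26] concerns bias summed over all predicted values, which is a different error measure from ours.

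Several ingredients of our proof are classical. Forecasting against a mixture of bettors goes back to defensive forecasting [VTS05], and minimax arguments for calibration appear in [Har22, GJNPR22]. The hyperbolic cosine potential is from [Pin94], quadratic offsets are in the spirit of [LRS15], and the smoothing in Appendix A is that of Lasry and Lions [LL86].

## 2 Preliminaries

Let $D$ be a distribution on $\mathcal X\times[k]$ and let $\Delta_k$ be the probability simplex. A deterministic predictor is a map $h:\mathcal X\to\Delta_k$. The algorithm that learns it may use randomness. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The constants $c,C>0$, and those hidden by $\lesssim$ and $\asymp$, are universal and may change from line to line. Throughout, $\varepsilon,\delta\in(0,1)$.

### 2.1 Multicalibration

Let $\mathcal V$ be a finite partition of $\Delta_k$ into *bins*. The *$\lambda$-grid* used in [HJZ23] cuts each coordinate into $\lambda$ equal intervals. Our upper bounds hold for every $\mathcal V$.

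A *group* is a measurable function $S:\mathcal X\to[0,1]$ with finitely many values, and we identify sets with their indicators. Define $p_S=\mathbb E[S(x)]$ and
$$
m_{S,v}=\mathbb E\big[S(x)1[h(x)\in v]\big],\qquad B_{S,v}=\mathbb E\big[S(x)1[h(x)\in v]\,(h(x)-e_y)\big].
$$
Every predictor satisfies
$$\|B_{S,v}\|\le\sqrt2\,m_{S,v}. \tag{2}$$

**Definition 2.1.** With respect to $\mathcal S$ and $\mathcal V$, a predictor is

- *$\varepsilon$-multicalibrated* if $\|B_{S,v}\|_\infty\le\varepsilon$ for all $S,v$;
- *square-root $\varepsilon$-multicalibrated* if $\|B_{S,v}\|_\infty\le\varepsilon\sqrt{p_S}$ for all $S,v$;
- *cell-wise $\varepsilon$-multicalibrated* if $\|B_{S,v}\|\le\varepsilon\sqrt{m_{S,v}}$ for all $S,v$.

The first two notions are those of [HJZ23]. Each notion implies the ones before it.

### 2.2 Multi-Objective Learning with Offsets

A *test* $f$ assigns to each $(x,u)\in\mathcal X\times\Delta_k$ a matrix with $k$ columns, a fixed number of rows, and norm at most one. Its *offset objective* is
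$$
\mathcal L_f(h)=\big\|\mathbb E[f(x,h(x))(h(x)-e_y)]\big\|-\mathbb E\|f(x,h(x))\|^2 .
$$
Since $\sqrt2a-a^2\le1/2$ for all $a$, we always have $\mathcal L_f(h)\le 1/2$. The offset lets us recover square-root bounds later by rescaling the tests.

Every test family we use depends on $x$ only through a map to a finite set, such as $x\mapsto(S(x))_{S\in\mathcal S}$. Replacing $x$ by its image changes no objective, so it suffices to learn on finite domains.

## 3 Tools for Game Dynamics over the Domain

**Poisson counts.** Let $K=\mathbb R_{\ge0}^k$ and $t(z)=\sum_jz_j$. For $\theta\in K$, let $\mathrm{Poi}(\theta)$ be the law of a vector of independent Poisson variables with means $\theta_j$. In a sample of Poisson size, the label counts at different points are independent vectors of this form. Define
$$
\langle z,z'\rangle_*=t(z)t(z')+\langle z,z'\rangle,\qquad \phi(\theta)=\frac{\theta}{\sqrt{t(\theta)}},\qquad \rho(\theta,\theta')=\|\phi(\theta)-\phi(\theta')\|_*,
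$$
with $\phi(0)=0$. In the metric $\rho$, Poisson noise has constant size.

**Lemma 3.1.** (a) Let $\theta=r^2\mu$ and $\theta'=r'^2\mu'$, where $\mu,\mu'\in\Delta_k$ and $r,r'\ge0$ are not both zero. Then
$$
|r-r'|\le\rho(\theta,\theta')\asymp|r-r'|+r\|\mu-\mu'\|\asymp\frac{\|\theta-\theta'\|_*}{\sqrt{t(\theta)+t(\theta')}}.
$$
(b) If $\theta\ne0$ and $N\sim\mathrm{Poi}(\theta)$, then $\mathbb E\,e^{c\rho(N,\theta)^2}\le C$. The same holds conditionally on $N\ne0$.

Now let $\theta$ be random. Its posterior given $N$ is concentrated on average, but not for every $N$. For example, a prior on two distant points gives a bimodal posterior when $N$ falls between them, and a prediction-dependent test can target that event. The next lemma eliminates all such posteriors by discarding some information.

**Lemma 3.2 (Sub-Gaussian coarsening).** Let $\theta$ have any distribution on a finite set $\Theta\subset K\setminus\{0\}$, and let $N\sim\mathrm{Poi}(\theta)$ given $\theta$. There is a randomized function $A\in\Theta$ of $N$ alone such that, for every $a$ with $\Pr(A=a)>0$,
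$$\mathbb E\big[e^{c\rho(\theta,a)^2}\mid A=a\big]\le C .$$

Both lemmas are proved in Appendix A.

### 3.1 Best Responses at a Single Point

The total residual of a prediction $u$ on label counts $Z$ is $R(u,Z)=t(Z)u-Z$. A *bet* is a pair of functions $\alpha:\Delta_k\to[0,1]$ and $g:\Delta_k\to\mathbb R^k$ with $\|g(u)\|\le\alpha(u)$. Writing $R=R(u,Z)$, its payoff is
$$
H(u,Z)=e^{-\alpha(u)^2t(Z)}\Big(1+\eta\langle g(u),R\rangle+\eta^2\alpha(u)^2\|R\|^2e^{\eta\alpha(u)\|R\|}\Big).
$$
A *rule* is a randomized map from count vectors to a finite subset of $\Delta_k$.

**Theorem 3.3.** There is a universal $\eta\in(0,1]$ with the following property. For every finite mixture of bets and all $n,\zeta>0$, some rule satisfies
$$\mathbb E\,H(u,Z)\le1+\zeta\qquad\text{for all }\theta\in K\text{ with }t(\theta)\le n .$$
Here $N,Z\sim\mathrm{Poi}(\theta)$ and the bet are drawn independently, and $u$ is the output of the rule on $N$.

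*Proof.* We first reduce to a Bayesian problem. We have $|H|\le Ce^{2t(Z)}$. Let $P_\theta$ be the mass function of $\mathrm{Poi}(\theta)$. By dominated convergence, the map $\theta\mapsto(P_\theta(N)P_\theta(Z)e^{2t(Z)})_{N,Z}$ is continuous into $\ell_1$. So the expected payoffs of all rules are equicontinuous on the compact set $\{t(\theta)\le n\}$, and it suffices to achieve payoff below $1+\zeta/2$ on a fine finite net.

The achievable payoff vectors on the net form a convex set. If no rule succeeds, a separating hyperplane gives a prior on the net under which every rule has expected payoff at least $1+\zeta/2$. It is therefore enough to construct, for each finitely supported prior, a rule with expected payoff at most $1$ against every bet.

When $Z=0$ the payoff equals $1$, so we may assume $\Pr(Z\neq0)>0$ and condition on $Z\ne0$. This changes the prior but not the law of $N$ given $\theta$. Let $A$ be given by Lemma 3.2 for the changed prior. Fix a value $a$ of positive probability, and let $\mathbb E$ denote expectation given $Z\ne0$ and $A=a$. When $A=a$, the rule predicts
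$$u=\bar z/t(\bar z),\qquad\text{where }\bar z=\mathbb EZ .$$
Thus $\mathbb ER=0$. On values of $A$ with probability zero, the prediction is arbitrary.

Given $\theta$, the variables $Z$ and $A$ are independent. Lemmas 3.1(b) and 3.2 and the triangle inequality give $\mathbb Ee^{c\rho(Z,a)^2}\le C$. The function $z\mapsto\|z-a\|_*^2/(t(z)+t(a))$ is convex on $K$, so Lemma 3.1(a) and Jensen's inequality give $\rho(\bar z,a)\le C$. Hence $Y=1+\rho(Z,\bar z)$ satisfies $\mathbb Ee^{cY^2}\le C$.

Fix a bet, and write $\alpha=\alpha(u)$ and $g=g(u)$. Put $s=\alpha\sqrt{t(Z)}$, $\sigma=\alpha\sqrt{t(\bar z)}$ and $\kappa=\min\{1,\sigma^2\}$. Since $t(Z)\ge1$ and $t(\bar z)\ge1$, Lemma 3.1(a) gives
$$\sigma/Y\le s\le\sigma Y,\qquad |\langle g,R\rangle|\le\alpha\|R\|\le CsY .$$
We bound the three terms of $H$ in turn.

1. With probability at least $1/2$ we have $Y\le C$. Hence $\mathbb Ee^{-s^2}\le1-c\kappa$.

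2. If $\sigma\ge1$, then $|\mathbb E[e^{-s^2}\langle g,R\rangle]|\lesssim\mathbb E[se^{-s^2}Y]\lesssim\kappa$. If $\sigma<1$, we use $\mathbb ER=0$ to get
$$\big|\mathbb E[e^{-s^2}\langle g,R\rangle]\big|=\big|\mathbb E[(e^{-s^2}-1)\langle g,R\rangle]\big|\lesssim\mathbb E[s^3Y]\le\sigma^3\,\mathbb EY^4\lesssim\kappa .$$

3. We have $\eta\alpha\|R\|\le s^2/2+C\eta^2Y^2$ and $s^2e^{-s^2/2}\le\min\{1,s^2\}\le\kappa Y^2$. For small $\eta$ it follows that
$$\mathbb E\big[e^{-s^2}\alpha^2\|R\|^2e^{\eta\alpha\|R\|}\big]\lesssim\kappa\,\mathbb E\big[Y^4e^{C\eta^2Y^2}\big]\lesssim\kappa .$$

Altogether $\mathbb EH\le1-\kappa(c-C\eta-C\eta^2)$. This is at most $1$ for a small universal $\eta$. ∎

### 3.2 The Dynamics

Let $\Psi(b)=\cosh\|b\|$. Its gradient and Hessian have norm at most $\Psi(b)$, and $\Psi(b+w)\le\Psi(b)e^{\|w\|}$. Taylor's theorem therefore gives
$$
\Psi(b+w)\le\Psi(b)\big(1+\langle\nabla\ln\Psi(b),w\rangle+\|w\|^2e^{\|w\|}\big),\qquad\|\nabla\ln\Psi(b)\|\le1 . \tag{3}
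$$

**Theorem 3.4.** Let $\mathcal X$ be finite and let $\pi$ be a distribution on a finite indexed family $\mathcal F$ of tests. For every $D$, the following algorithm uses at most $n$ samples and returns a deterministic predictor $h$ with
$$\mathbb E\sum_{f\in\mathcal F}\pi(f)\,e^{cn\mathcal L_f(h)}\le4 .$$
Consequently, with probability $1-\delta$, every $\mathcal F'\subseteq\mathcal F$ with $\pi(\mathcal F')>0$ satisfies
$$
\mathbb E_{f\sim\pi}\big[\mathcal L_f(h)\mid f\in\mathcal F'\big]\le\frac Cn\ln\frac4{\delta\,\pi(\mathcal F')}. \tag{4}
$$

> **Best-Response vs No-Regret, One Round per Point**
>
> Draw two independent $\mathrm{Poisson}(n/8)$ sample sizes. If their sum exceeds $n$, return any predictor. Otherwise draw the two samples, and let $N_x$ and $Z_x$ be their label counts at $x$.
>
> Let $\beta\in(0,1]$ be a universal constant fixed below. For each test, keep a vector $b_f$ and a number $a_f$, both initially zero, and the weight $W_f=\pi(f)\Psi(\eta b_f)e^{-a_f}$. For each $x\in\mathcal X$, in a fixed order:
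>
> 1. The adversary mixes, in proportion to $W_f$, the bets $\alpha_f(u)=\beta\|f(x,u)\|$ and $g_f(u)=\beta f(x,u)^\top(\nabla\ln\Psi)(\eta b_f)$.
> 2. The learner takes the rule of Theorem 3.3 with $\zeta=1/|\mathcal X|$, runs it once on $N_x$, and stores the result as $h(x)$.
> 3. The adversary adds $\beta f(x,h(x))R(h(x),Z_x)$ to $b_f$, and adds $\alpha_f(h(x))^2t(Z_x)$ to $a_f$.

*Proof.* First ignore the cap on the sample size. Let $\theta_x=\frac n8(D(x,j))_{j\in[k]}$. The vectors $N_x,Z_x\sim\mathrm{Poi}(\theta_x)$ are independent of each other and of all earlier rounds. By (3), round $x$ multiplies $W_f$ by at most the payoff of the bet $(\alpha_f,g_f)$. Theorem 3.3 then shows that, after the last round,
$$
\mathbb E\sum_f\pi(f)\Psi(\eta b_f)e^{-a_f}\le(1+\zeta)^{|\mathcal X|}\le e. \tag{5}
$$

We next pass to the population. Define $\bar b_f$ and $\bar a_f$ by the same sums as $b_f$ and $a_f$, with $\theta_x$ in place of $Z_x$. Then
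$$
\bar b_f=\tfrac{n\beta}8\,\mathbb E_D[f(x,h(x))(h(x)-e_y)],\qquad\bar a_f=\tfrac{n\beta^2}8\,\mathbb E_D\|f(x,h(x))\|^2 .
$$
We claim that, for a universal $C_1$,
$$
\mathbb Ee^{a_f-2\bar a_f}\le1,\qquad\mathbb E\big[\Psi(b_f-\bar b_f)e^{-C_1\bar a_f}\big]\le1. \tag{6}
$$

Condition on the earlier rounds and on $h(x)$, which leaves $Z_x\sim\mathrm{Poi}(\theta_x)$. Write $\alpha=\alpha_f(h(x))$ and $t=t(\theta_x)$. Then
$$\mathbb Ee^{\alpha^2t(Z_x)}=\exp\big(t(e^{\alpha^2}-1)\big)\le e^{2\alpha^2t},$$
and iterating over the rounds proves the first claim.

For the second, write $Z_x$ as a sum of $J\ge t$ independent vectors $Z^i\sim\mathrm{Poi}(\theta_x/J)$. Since $R$ is linear in its second argument, the increment of $b_f-\bar b_f$ is a sum of $J$ independent centered vectors $w_i$ with $\|w_i\|\le\sqrt2\alpha(t(Z^i)+t/J)$. As $t(Z^i)$ is Poisson with mean $t/J\le1$, we have $\mathbb E[\|w_i\|^2e^{\|w_i\|}]\le C_1\alpha^2t/J$. Applying (3) $J$ times, the round multiplies $\Psi(b_f-\bar b_f)$ by at most $e^{C_1\alpha^2t}$ in conditional expectation. This proves (6).

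Set $\beta=\eta/(C_1+2)$. Then
$$
\tfrac{n\beta\eta}8\mathcal L_f(h)=\eta\|\bar b_f\|-(C_1+2)\bar a_f\le(\eta\|b_f\|-a_f)+(\|b_f-\bar b_f\|-C_1\bar a_f)+(a_f-2\bar a_f).
$$
Divide by $3$ and exponentiate. Convexity, the bound $e^{\|b\|}\le2\Psi(b)$, and (5)–(6) give
$$\mathbb E\sum_f\pi(f)e^{cn\mathcal L_f(h)}\le\frac{2e+2+1}3<3,\qquad c=\frac{\beta\eta}{24}.$$

The cap is exceeded with probability at most $e^{(e-1)n/4-n}\le e^{-n/2}$. Since $\mathcal L_f\le1/2$, that event adds at most $1$ to the expectation.

Finally, by Markov's inequality, $\sum_f\pi(f)e^{cn\mathcal L_f(h)}\le4/\delta$ with probability $1-\delta$. Restricting the sum to $\mathcal F'$ and applying Jensen's inequality gives (4). ∎

## 4 Batch Multicalibration

Using one test for each bin would cost $\ln|\mathcal V|$ in (4). We avoid this by testing random *sets* of bins, with a density matched to the mass of the cell in question.

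**Theorem 4.1.** Fix $k$, a finite partition $\mathcal V$ of $\Delta_k$, and a finite set of groups $\mathcal S$ with weights $\omega(S)>0$ summing to at most one. Let $L_S=\ln\frac{e}{\omega(S)\delta}$. For every $D$, the following algorithm uses $n\ge2$ samples and returns a deterministic predictor. With probability $1-\delta$, for all $S\in\mathcal S$ and $v\in\mathcal V$ with $m_{S,v}>0$,
$$
\|B_{S,v}\|\le C\sqrt{\frac{m_{S,v}}n\Big(L_S+\ln\frac{p_S}{m_{S,v}}\Big)} .
$$

> **Dynamics against Random Sets of Bins**
>
> Use half of the sample to compute the empirical mass $\hat p_S$ of each group. Define a prior $\pi$ on triples $(S,i,T)$ as follows. Draw $S$ in proportion to $\omega$. Draw $i\in\{1,\dots,\lceil\log_2n\rceil\}$ in proportion to $2^{-i}$. Put each bin in $T$ independently with probability $2^{-i}$. The triple indexes the test
> $$f(x,u)=\alpha_{S,i}\,S(x)\,1[u\text{ lies in a bin of }T]\,I_k,\qquad\alpha_{S,i}=\min\Big\{1,\sqrt{\tfrac{2^i(L_S+i)}{n\hat p_S}}\Big\},$$
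> where $\alpha_{S,i}=1$ if $\hat p_S=0$. Run the algorithm of Theorem 3.4 on the other half of the sample, over the finite domain of patterns $(S(x))_{S\in\mathcal S}$.

*Proof.* By the multiplicative Chernoff bound and a union bound, there is a universal $C_2\ge4$ such that the following holds with probability $1-\delta/2$: every group with $p_S\ge C_2L_S/n$ has $p_S/2\le\hat p_S\le2p_S$. Given the first half of the sample, (4) holds with $\delta/2$ in place of $\delta$, with probability $1-\delta/2$. Assume both events.

Fix a cell $(S,v)$ and write $m=m_{S,v}$. Let $i$ be the least positive integer with $2^{-i}p_S\le m$, and put $\Lambda=L_S+i$. Then
$$m/2\le2^{-i}p_S\le m,\qquad\Lambda\asymp L_S+\ln(p_S/m).$$
We must show that $\|B_{S,v}\|\lesssim\sqrt{m\Lambda/n}$. If $m\le C_2\Lambda/n$, this follows from (2). Otherwise $i\le\lceil\log_2n\rceil$, the estimate $\hat p_S$ is accurate, and $\alpha=\alpha_{S,i}\asymp\sqrt{\Lambda/(nm)}$.

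Among the triples with this $S$ and $i$, let $\mathcal F_1$ consist of those with $v\in T$, and let $\mathcal F_0$ consist of the rest. Each has prior mass at least $\omega(S)4^{-i}$. Under either conditional prior, the mean of $\mathbb E_D\|f(x,h(x))\|^2$ is at most $\alpha^2(m+2^{-i}p_S)\le2\alpha^2m$. The conditional means of the vector $\mathbb E_D[f(x,h(x))(h(x)-e_y)]$ under $\mathcal F_1$ and $\mathcal F_0$ are, respectively,
$$
\alpha B_{S,v}+\alpha2^{-i}\sum_{v'\ne v}B_{S,v'}\qquad\text{and}\qquad\alpha2^{-i}\sum_{v'\ne v}B_{S,v'} .
$$
By (4) and convexity of the norm, each has norm at most $2\alpha^2m+C\Lambda/n$. Subtracting them gives
$$\|B_{S,v}\|\le4\alpha m+\frac{C\Lambda}{\alpha n}\lesssim\sqrt{\frac{m\Lambda}n}. \qquad ∎$$

Uniform weights give (1). Since $m\ln(p/m)\le p$, the theorem also gives, for every cell,
$$\|B_{S,v}\|\lesssim\sqrt{p_SL_S/n}. \tag{7}$$

**Corollary 4.2.** For every $k$ and $\mathcal V$, the following predictors can be learned with probability $1-\delta$.

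(a) A deterministic square-root $\varepsilon$-multicalibrated predictor, from $O(\varepsilon^{-2}\ln(e|\mathcal S|/\delta))$ samples. In particular, it is $\varepsilon$-multicalibrated.

(b) A deterministic cell-wise $\varepsilon$-multicalibrated predictor, from $O(\varepsilon^{-2}\ln(e|\mathcal S|/(\varepsilon\delta)))$ samples.

*Proof.* Part (a) is (7). For (b), cells of mass at most $\varepsilon^2/2$ are handled by (2). All other cells have $\ln(p_S/m_{S,v})\le\ln(2/\varepsilon^2)$. ∎

**Remark 4.3 (Oracle calls).** Theorem 4.3 of [HJZ23] also bounds the number of oracle calls by $O(\varepsilon^{-2}\ln k)$. The standard squared-error argument of [HKRR18] removes the factor $\ln k$. Given a cell and a coordinate with bias at least $\varepsilon/2$ in magnitude, shift that coordinate by $\varepsilon/2$ against the bias on the cell, and project onto $\Delta_k$. This lowers $\mathbb E\|h(x)-e_y\|^2\in[0,2]$ by at least $\varepsilon^2/4$, so $O(\varepsilon^{-2})$ updates suffice. That is a different algorithm from ours, and we do not claim that one algorithm attains both bounds.

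## 5 Additional Multicalibration Considerations

### 5.1 Groups of Finite VC Dimension

Because (7) is small on small groups, we can apply it along a chain of covers. We assume the usual measurability conditions.

**Theorem 5.1.** Let $\mathcal S$ be a class of sets of VC dimension $d\ge1$. Let $n\ge4d$ and $r_n=(d\ln(en/d)+\ln(e/\delta))/n$. From $n$ samples one can learn a deterministic predictor such that, with probability $1-\delta$, for all $S$ and $v$,
$$\|B_{S,v}\|\le C\min\Big\{\sqrt{(d+\ln(1/\delta))/n},\ \sqrt{m_{S,v}\,r_n}\Big\}.$$
Thus $O(\varepsilon^{-2}(d+\ln\frac1\delta))$ samples suffice for multicalibration, and $O(\varepsilon^{-2}(d\ln\frac2\varepsilon+\ln\frac1\delta))$ suffice for cell-wise multicalibration.

*Proof.* By (2) we may assume $r_n\le1/2$. Let $\hat P$ be the empirical measure of the first half of the sample. We use two standard facts.

- For each $j\ge0$ there is $\mathcal S_j\subseteq\mathcal S$ with $\ln|\mathcal S_j|\lesssim d(j+1)$ such that every $S\in\mathcal S$ has some $S_j\in\mathcal S_j$ with $\hat P(S\triangle S_j)\le2^{-j}$ [Hau95].
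- With probability $1-\delta/2$, all $S,S'\in\mathcal S$ satisfy $\Pr(S\triangle S')\le2\hat P(S\triangle S')+Cr_n$. This is the relative VC inequality [BBL05].

Let $J=\lceil\log_2(1/r_n)\rceil$. For $0\le j\le J$, level $j$ consists of $\mathcal S_j$ and, if $j\ge1$, all differences $A\setminus A'$ and $A'\setminus A$ with $A\in\mathcal S_j$ and $A'\in\mathcal S_{j-1}$. Spread weight $2^{-j-1}$ uniformly over level $j$, and apply Theorem 4.1 to the second half with confidence $1-\delta/2$. A group $A$ at level $j$ has $L_A\lesssim d(j+1)+\ln(1/\delta)$.

For $S\in\mathcal S$ we have $\Pr(S_j\triangle S_{j-1})\lesssim2^{-j}$ and $\Pr(S\triangle S_J)\lesssim r_n$. The bias is linear in the indicator of the group, so (2) and (7) give
$$
\|B_{S,v}\|\lesssim r_n+\sum_{j=0}^J\sqrt{\frac{2^{-j}(d(j+1)+\ln(1/\delta))}n}\lesssim\sqrt{\frac{d+\ln(1/\delta)}n}.
$$

For the second bound, let $m'=m_{S_J,v}\le m_{S,v}+Cr_n$. We have $L_{S_J}+\ln n\lesssim nr_n$ and $m'\ln(1/m')\le m'\ln n+1/n$. Theorem 4.1 then gives $\|B_{S_J,v}\|\lesssim\sqrt{m'r_n}+1/n$, and hence $\|B_{S,v}\|\lesssim\sqrt{m_{S,v}r_n}+r_n$. This suffices when $m_{S,v}\ge r_n$, and (2) covers the other case. ∎

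### 5.2 Conditional Multicalibration

Let $\mathcal S$ and $\mathcal S'$ be finite families of sets. Conditional multicalibration asks for $\varepsilon$-multicalibration on $\mathcal S$ under each distribution $D_{S'}=D(\cdot\mid x\in S')$ with $S'\in\mathcal S'$. As in [HJZ23], the learner knows the masses $p_{S'}>0$ and can sample from each $D_{S'}$. Their deterministic bound for this problem (their Theorem 5.5) grows as $k\varepsilon^{-3}$.

**Theorem 5.2.** A deterministic conditionally multicalibrated predictor can be learned with probability $1-\delta$ from $O(|\mathcal S'|\,\varepsilon^{-2}\ln(e|\mathcal S||\mathcal S'|/\delta))$ samples in total.

*Proof.* Let $\bar D$ be the uniform mixture of the distributions $D_{S'}$. With the convention $0/0=0$, set
$$w_{S'}(x)=\frac{1[x\in S']/p_{S'}}{\sum_{S''\in\mathcal S'}1[x\in S'']/p_{S''}} .$$
Then $\mathbb E_{\bar D}[w_{S'}F]=\mathbb E_{D_{S'}}[F]/|\mathcal S'|$ for every bounded $F$. In particular, each group $S\cdot w_{S'}$ has mass at most $1/|\mathcal S'|$ under $\bar D$. Apply Corollary 4.2(a) to these groups with tolerance $\varepsilon/\sqrt{|\mathcal S'|}$. Their biases under $\bar D$ are at most $\varepsilon/|\mathcal S'|$, so the biases under $D_{S'}$ are at most $\varepsilon$. ∎

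### 5.3 Preserving Accuracy

When there are very many bins, a predictor can satisfy binned constraints by scattering its predictions, at a cost in accuracy. Our guarantees do not require that cost.

**Proposition 5.3.** Let $\mathcal H$ be a finite set of predictors. The predictor of Theorem 4.1 can also be made to satisfy
$$\mathbb E\|h(x)-e_y\|^2\le\min_{h_0\in\mathcal H}\mathbb E\|h_0(x)-e_y\|^2+\frac Cn\ln\frac{e|\mathcal H|}\delta .$$

*Proof.* Round each $h_0$ to a finite $(1/n)$-net of $\Delta_k$, which changes its loss by $O(1/n)$. Append the rounded values to the pattern of $x$. Give half of the prior to the tests $f(x,u)=\frac12(u-h_0(x))^\top$, uniformly over $\mathcal H$. Expanding the squares shows that
$$4\mathcal L_f(h)\ge\mathbb E\|h(x)-e_y\|^2-\mathbb E\|h_0(x)-e_y\|^2 .$$
Now apply (4) with $\mathcal F'=\{f\}$. ∎

### 5.4 Lower Bounds

The lower bounds follow from a standard sign-recovery argument.

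**Theorem 5.4.** Let $k\ge2$, $\lambda\ge1$, $d\ge1$ and $\delta\le1/10$. Use the $\lambda$-grid, and let $\varepsilon$ be small enough in terms of $k$ and $\lambda$.

(a) For some family of $2^d$ sets of VC dimension $d$, learning an $\varepsilon$-multicalibrated predictor requires $c\varepsilon^{-2}(d+\ln(1/\delta))$ samples. This also holds for randomized predictors.

(b) For some family of VC dimension $d$, learning a deterministic square-root $\varepsilon$-multicalibrated predictor requires $c\varepsilon^{-2}d\ln(1/\varepsilon)$ samples.

*Proof.* Let $a\in[1/4,3/4]$ be the midpoint of a grid interval. Let $x$ be uniform on $[M]$ and let $\sigma$ be uniform on $\{\pm1\}^M$. Give $x$ the label distribution
$$\mu_x=(a+\tau\sigma_x,\ 1-a-\tau\sigma_x,\ 0,\dots,0),\qquad \tau\le1/(8\lambda).$$
All $\mu_x$ lie in one bin $v_0$. Every other bin $v$ has a coordinate $j$ in which $u_j-\mu_{x,j}$ has a fixed sign and magnitude at least $1/(4\lambda)$, for all $u\in v$ and all $x$. We decode $\sigma_x$ as the sign of $h(x)_1-a$. A mistake at $x$ forces $|h(x)_1-\mu_{x,1}|\ge\tau$.

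We claim that the number of mistakes of any decoder stochastically dominates
$$\mathrm{Bin}(\lceil M/2\rceil,q),\qquad q=\tfrac14e^{-Cn\tau^2/M}.$$
Condition on the sampled features. At least $\lceil M/2\rceil$ points occur at most $2n/M$ times. At each such point, the two possible laws of the observed labels have KL divergence at most $Cn\tau^2/M$. By the inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [BH79], they share a component of mass $2q$. So, independently across these points, the labels come from the shared component with probability $2q$. Given where this happens and given all the data, the signs at those points are independent and uniform. This proves the claim.

(a) Take $M=d$, all subsets of $[M]$ as groups, and $\tau=80\varepsilon$. Suppose $h$ is $\varepsilon$-multicalibrated. The group $[M]$ shows that the mass predicted outside $v_0$ is at most $4\lambda^{k+1}\varepsilon\le1/40$. The two groups on which $h(x)_1-\mu_{x,1}$ is positive and negative show that
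$$\mathbb E\big[|h(x)_1-\mu_{x,1}|\,1[h(x)\in v_0]\big]\le2\varepsilon .$$
Hence at most a $1/20$ fraction of the signs is decoded wrongly. For a randomized predictor, the same argument applies with $h(x)_1$ replaced by its mean given $h(x)\in v_0$.

If $n\le cd/\varepsilon^2$, then $q\ge1/5$. By the reverse Markov inequality, the binomial exceeds $d/20$ with probability at least $1/9>\delta$, a contradiction. Next, support the distribution on a single point. A successful learner then makes no mistake, so $\delta\ge\frac14e^{-Cn\tau^2}$ and $n\gtrsim\varepsilon^{-2}\ln(1/\delta)$.

(b) Take $M=\lceil d/\varepsilon\rceil$, all sets of size at most $d$ as groups, and $\tau=2\varepsilon\sqrt{M/d}\le3\sqrt\varepsilon$. A set of size $d$ has tolerance $\tau d/(2M)$. A successful predictor therefore puts fewer than $d$ points in each bin other than $v_0$, and makes fewer than $2d$ mistakes within $v_0$. It makes at most $(\lambda^k+1)d$ mistakes in total.

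If $n\le c\varepsilon^{-2}d\ln(1/\varepsilon)$, then $q\ge\sqrt\varepsilon/4$ and the binomial has mean at least $d/(8\sqrt\varepsilon)$. For small $\varepsilon$, Chebyshev's inequality shows that it exceeds $(\lambda^k+1)d$ with probability at least $1/2$, a contradiction. ∎

Part (a) also shows that Corollary 4.2(b) is tight when $|\mathcal S|/\delta$ is at least polynomial in $1/\varepsilon$. We do not know whether its $\ln(1/\varepsilon)$ term is needed for smaller families.

## Appendix A: Proofs for Section 3

In this appendix, gradients and Lipschitz constants refer to $\langle\cdot,\cdot\rangle_*$. We use the bounds $|t(z)|\le\|z\|_*\le\sqrt2\|z\|_1$, and the fact that $\langle z,z'\rangle_*\ge0$ on $K$. We write $\mathbb E_\theta$ for expectation over $N\sim\mathrm{Poi}(\theta)$.

### A.1 Proof of Lemma 3.1

(a) For $a,a'\ge0$, the vector $a\mu-a'\mu'=a(\mu-\mu')+(a-a')\mu'$ has coordinate sum $a-a'$. Hence
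$$|a-a'|\le\|a\mu-a'\mu'\|_*\asymp|a-a'|+a\|\mu-\mu'\| .$$
Taking $(a,a')=(r,r')$ gives the first two relations. Both $\rho$ and the last expression in the lemma are symmetric, so to compare them we may assume $r\ge r'$. Taking $(a,a')=(r^2,r'^2)$ then gives $\|\theta-\theta'\|_*\asymp r\rho(\theta,\theta')$.

(b) Let $t=t(\theta)$, $\mu=\theta/t$ and $M=t(N)$. By (a),
$$\rho(N,\theta)\lesssim|\sqrt M-\sqrt t|+\sqrt M\,\|N/M-\mu\|,$$
where the last term is zero if $M=0$.

The Poisson Chernoff exponent satisfies $m\ln(m/t)-m+t\ge(\sqrt m-\sqrt t)^2$. So the first term exceeds $s$ with probability at most $2e^{-s^2}$. Given $M\ge1$, the second term has mean at most $1$, and changing one label moves it by at most $\sqrt{2/M}$. By McDiarmid's inequality, it exceeds $1+s$ with probability at most $e^{-s^2}$. This proves the unconditional bound.

If $t\ge1$, conditioning on $N\ne0$ costs a constant factor. If $t<1$ and $M\ge1$, then $\rho(N,\theta)^2\le8M$, and
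$$\mathbb E[e^M\mid M\ge1]=\frac{e^{(e-1)t}-e^{-t}}{1-e^{-t}}\le C. \qquad ∎$$

### A.2 Undoing a Smooth Tilt

Reweighting the law of $N$ by $e^{G(N)}$ may move $N$ far from $\theta$. If $G$ is smooth, a single map moves it back, for all $\theta$ at once.

**Lemma A.1.** There are universal $\gamma_0,C_0>0$ such that the following holds for $0<\gamma\le\gamma_0$. Let $\Gamma:\mathbb R^k\to\mathbb R$ have a $12\gamma$-Lipschitz gradient with $\nabla\Gamma(0)=0$, and let $G=\Gamma\circ\phi$. Then there is a map $U:K\to K$ such that

(i) $\rho(U(\xi),\xi)\le C_0\|\nabla\Gamma(\phi(\xi))\|_*$ for all $\xi\in K$;

(ii) $\mathbb E_\theta\,e^{G(N)+\gamma\rho(U(N),\theta)^2}\le C_0\,\mathbb E_\theta\,e^{G(N)}$ for all $\theta\in K\setminus\{0\}$.

*Proof.* **Smoothness of $G$.** For $\xi=r^2\mu\ne0$, let $p(\xi)=\nabla\Gamma(r\mu)/r$ and $q(\xi)=\nabla G(\xi)$. The chain rule gives
$$\langle q(\xi),z\rangle_*=\big\langle p(\xi),\,z-\tfrac12t(z)\mu\big\rangle_* .$$
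Hence $\|q(\xi)\|_*\lesssim\|p(\xi)\|_*\lesssim\gamma$.

Let $\xi'=r'^2\mu'$ with $0<r'\le r$. Then
$$p(\xi)-p(\xi')=\frac{\nabla\Gamma(r\mu)-\nabla\Gamma(r'\mu')}r-\frac{r-r'}r\,p(\xi'),$$
which has norm $\lesssim\gamma\rho(\xi,\xi')/r$. Also $\|\mu-\mu'\|_*\lesssim\rho(\xi,\xi')/r$ by Lemma 3.1(a). Therefore
$$
\|q(\xi)-q(\xi')\|_*\lesssim\frac{\gamma\rho(\xi,\xi')}r\asymp\gamma\,\frac{\|\xi-\xi'\|_*}{t(\xi)+t(\xi')}. \tag{8}
$$
On the segment $\xi_s=\xi+s(N-\xi)$, $0\le s<1$, we have $t(\xi_s)+t(\xi)\ge s\,(t(N)+t(\xi))$. Integrating (8) along the segment gives, for all $N\in K$,
$$
\big|G(N)-G(\xi)-\langle q(\xi),N-\xi\rangle_*\big|\lesssim\gamma\rho(N,\xi)^2. \tag{9}
$$

**The map $U$.** Let $\ell_j(\xi)=\langle q(\xi),e_j\rangle_*=t(q(\xi))+q_j(\xi)$. For small $\gamma_0$ we have $|\ell_j(\xi)|\le\sqrt2\|q(\xi)\|_*\le1$. Define
$$U(\xi)_j=\xi_je^{-\ell_j(\xi)},\qquad U(0)=0 .$$
Then $t(U(\xi))\asymp t(\xi)$, and
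$$\|U(\xi)-\xi\|_1\lesssim r^2\|q(\xi)\|_*\lesssim r\|\nabla\Gamma(\phi(\xi))\|_* .$$
By Lemma 3.1(a), this proves (i).

We next show that $U$ is Lipschitz. For nonzero $\xi,\xi'$, write, with coordinatewise products,
$$U(\xi)-U(\xi')=e^{-\ell(\xi)}(\xi-\xi')+\big(e^{-\ell(\xi)}-e^{-\ell(\xi')}\big)\xi' .$$
By (8), the second term has $\ell_1$ norm $\lesssim t(\xi')\|q(\xi)-q(\xi')\|_*\lesssim\|\xi-\xi'\|_*$. For the first term, write $e^{-\ell_j(\xi)}=e^{-t(q(\xi))}(1+\chi_j)$, where $\chi_j=e^{-q_j(\xi)}-1$ and $\|\chi\|\lesssim1$. By Cauchy–Schwarz, $\|\chi\,(\xi-\xi')\|_1\lesssim\|\xi-\xi'\|$.

Thus $\|U(\xi)-U(\xi')\|_*\lesssim\|\xi-\xi'\|_*$, which also holds if one of the points is zero. By Lemma 3.1(a),
$$\rho(U(\xi),U(\xi'))\lesssim\rho(\xi,\xi'). \tag{10}$$

**Change of measure.** Fix $\theta\ne0$. The map $\xi\mapsto(\theta_je^{\ell_j(\xi)})_j$ sends the box $\prod_j[\theta_j/e,\,e\theta_j]$ continuously into itself. By Brouwer's theorem it has a fixed point $\xi$, and then $U(\xi)=\theta$. As a function of $N$, the mass $P_\theta(N)$ is proportional to $P_\xi(N)e^{-\langle q(\xi),N\rangle_*}$. By (9),
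$$P_\theta(N)e^{G(N)}\propto P_\xi(N)e^{E(N)},\qquad\text{where }|E(N)|\le C\gamma\rho(N,\xi)^2 .$$
Using (10) and then Jensen's inequality,
$$
\frac{\mathbb E_\theta\,e^{G(N)+\gamma\rho(U(N),\theta)^2}}{\mathbb E_\theta\,e^{G(N)}}\le\frac{\mathbb E_\xi\,e^{C\gamma\rho(N,\xi)^2}}{\mathbb E_\xi\,e^{-C\gamma\rho(N,\xi)^2}}\le\Big(\mathbb E_\xi\,e^{C\gamma\rho(N,\xi)^2}\Big)^2 .
$$
For small $\gamma_0$, Lemma 3.1(b) bounds this by a universal constant. ∎

### A.3 Proof of Lemma 3.2

Fix $\gamma=\min\{\gamma_0,\,1/(12C_0)\}$. We first prove a dual statement, in which the outputs carry arbitrary weights.

**Lemma A.2.** Let $w:K\to(0,\infty)$ take finitely many values. There is a randomized function $A'\in K$ of $N$ such that, for all $\theta\in K\setminus\{0\}$,
$$\mathbb E_\theta\big[w(A')\,e^{\gamma\rho(A',\theta)^2/3}\big]\le4C_0\,\mathbb E_\theta\big[w(A')\big].$$

*Proof.* **Smoothing.** For $z\in\mathbb R^k$, define
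$$
V(z)=\inf_{a\in K}\big\{\ln w(a)+\gamma\|\phi(a)-z\|_*^2\big\},\qquad F_z(b)=V(b)-2\gamma\|b-z\|_*^2,\qquad\Gamma(z)=\max_{b\in K}F_z(b).
$$
The function $V-\gamma\|\cdot\|_*^2$ is a finite infimum of affine functions, in the sense that its value is finite everywhere. So it is concave and continuous, and $F_z+\gamma\|\cdot\|_*^2$ is concave. Hence $F_z$ has a unique maximizer $b(z)$ on $K$, and
$$F_z(b)\le\Gamma(z)-\gamma\|b-b(z)\|_*^2\qquad\text{for all }b\in K. \tag{11}$$

Adding (11) at $(z,b(z'))$ and at $(z',b(z))$ gives
$$\|b(z)-b(z')\|_*^2\le2\langle b(z)-b(z'),\,z-z'\rangle_* ,$$
so $b(\cdot)$ is $2$-Lipschitz. By the envelope theorem, $\nabla\Gamma(z)=4\gamma(b(z)-z)$, which is $12\gamma$-Lipschitz. Inner products on $K$ are nonnegative, so $V(b)\le V(0)+\gamma\|b\|_*^2$ for $b\in K$. Hence $b(0)=0$ and $\nabla\Gamma(0)=0$. Lemma A.1 therefore applies and provides $G$ and $U$.

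**Two candidate outputs.** Fix $N$, and put $z=\phi(N)$ and $s=\|b(z)-z\|_*$. By Lemma A.1(i),
$$\rho(U(N),N)\le4C_0\gamma s\le s/3 .$$
Taking $a=U(N)$ in the definition of $V(b(z))$ gives
$$
G(N)=V(b(z))-2\gamma s^2\le\ln w(U(N))+\gamma(4s/3)^2-2\gamma s^2\le\ln w(U(N)). \tag{12}
$$

For the second candidate, choose $a_N\in K$ with $\ln w(a_N)+\gamma\rho(a_N,N)^2\le V(z)+1$. Taking $b=z$ in (11) gives $V(z)\le G(N)-\gamma s^2$. The triangle inequality through $N$ and $U(N)$ gives
$$\tfrac13\rho(a_N,\theta)^2\le\rho(a_N,N)^2+s^2+\rho(U(N),\theta)^2 .$$
Combining these three bounds,
$$
w(a_N)\,e^{\gamma\rho(a_N,\theta)^2/3}\le e^{1+G(N)+\gamma\rho(U(N),\theta)^2}. \tag{13}
$$

**The output.** Let $A'=U(N)$ with probability $e^{G(N)}/w(U(N))$, which is at most one by (12). Otherwise let $A'=a_N$. Then $\mathbb E[w(A')\mid N]\ge e^{G(N)}$. By (13) and Lemma A.1(ii),
$$
\mathbb E_\theta\big[w(A')e^{\gamma\rho(A',\theta)^2/3}\big]\le(1+e)\,\mathbb E_\theta\,e^{G(N)+\gamma\rho(U(N),\theta)^2}\le4C_0\,\mathbb E_\theta\,e^{G(N)}\le4C_0\,\mathbb E_\theta[w(A')]. \qquad ∎
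$$

*Proof of Lemma 3.2.* To each randomized function $A\in\Theta$ of $N$, associate the vector $Q\in\mathbb R^\Theta$ with
$$Q_a=\mathbb E\big[1[A=a]\,\big(e^{\gamma\rho(\theta,a)^2/12}-4C_0\big)\big].$$
These vectors form a compact convex set, since it is the image of a countable product of simplices under a continuous affine map. The lemma asserts that this set meets the nonpositive orthant.

Suppose it does not. Strict separation gives a vector $w\ge0$ with $\sum_aw(a)Q_a>0$ for every $Q$ in the set. By compactness we may perturb $w$ so that it is strictly positive.

For $a'\in K$, let $\nu(a')$ be a $\rho$-nearest point of $\Theta$. Then $\rho(\nu(a'),\theta)\le2\rho(a',\theta)$ for every $\theta\in\Theta$. Apply Lemma A.2 to $w\circ\nu$, and set $A=\nu(A')$. Averaging the conclusion of that lemma over $\theta$ gives $\sum_aw(a)Q_a\le0$, a contradiction. ∎
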